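# One Potential Is Enough: A Short Proof of Acceleration in Non-Convex Stochastic Optimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth non-convex stochastic optimization when the gradient noise has only a finite $p$th moment, $p\in(1,2]$. For objectives $F(x)=\mathbb E[f(x,\Xi)]$ with almost surely smooth $f$, Liu, Zhang and Zhou (2023) proved that a clipped, normalized and variance-reduced method converges at the rate $O(\log(T/\delta)T^{\frac{1-p}{2p-1}})$ with high probability. Their proof controls the estimation error at every iteration, using several martingale concentration inequalities inside an induction over events.

We give a short, self-contained proof for the same algorithm, assumptions and parameters. It controls only the *sum* of the errors. After smoothing the norm, this sum is bounded by a telescoping series of scalars, and one application of Markov's inequality finishes the probabilistic part. The argument also proves their theorem for the method without variance reduction. Moreover, it permits a larger step size, for which the accelerated rate becomes $O\big(T^{\frac{1-p}{2p-1}}+\log(1/\delta)T^{\frac{2(1-p)}{2p-1}}\big)$. This removes $T$ from the logarithm, as asked in their paper.

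**Keywords:** heavy-tailed noise, variance reduction, high-probability convergence, potential function

## 1 Introduction

This paper concerns the search for a near-stationary point of a smooth, possibly non-convex function $F:\mathbb R^d\to\mathbb R$ from noisy gradients. The noise has a bounded $p$th moment for some $p\in(1,2]$, so its variance may be infinite. In this model, Zhang et al. (2020) identified $T^{\frac{1-p}{3p-2}}$ as the optimal rate in expectation. Cutkosky and Mehta (2021) reached it with high probability, up to a logarithm, under a moment bound on the stochastic gradient itself.

Liu, Zhang and Zhou (2023), abbreviated LZZ below, removed that extra bound. Their main theorem goes further: if $F$ is an expectation of smooth functions, a variance-reduction term improves the rate to $O(\log(T/\delta)T^{\frac{1-p}{2p-1}})$.

Their algorithm is simple, but its analysis takes ten lemmas. The estimation error at each time is unrolled into weighted sums. These are bounded with a Hilbert-space concentration inequality, a reduction from vector to scalar martingales, and two uses of Bernstein's inequality. An induction then combines $3T$ concentration events. This raises a first question.

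> *Q1: Can the accelerated rate be proved directly, without vector concentration inequalities?*

Controlling every iteration separately also puts $T$ inside the logarithm. LZZ list its removal as an open problem, which is our second question.

> *Q2: Does the same algorithm admit a guarantee with no $\log T$ factor?*

### 1.1 Our Contributions

One elementary lemma (Lemma 7) answers both questions positively.

For *Q1*, we prove the main theorem of LZZ with its exact parameters, and with failure probability $\delta$ in place of $2\delta$. Besides Lemma 7, we need only the standard clipping and descent estimates. All three lemmas are proved here from scratch.

| | LZZ | This paper |
|---|---|---|
| Quantity controlled | the error at each time | the sum of the errors |
| Error recursion | unrolled for each time | used for one step |
| Clipping and variance-reduction errors | concentrated separately | treated as one increment |
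| Probabilistic tools | Bernstein, Freedman, vector-to-scalar reduction | Markov |
| Concentration events | $3T$, combined by induction | one |

For *Q2*, the same proof shows that the factor $\log(4T/\delta)$ in the step size can be lowered to $1\vee\frac{\log(1/\delta)}{(1-\beta)T}$, where $\beta$ is the momentum parameter. The rate is then $O(T^{\frac{1-p}{2p-1}})$, with no logarithm, whenever $\log(1/\delta)\le T^{\frac{p-1}{2p-1}}$.

### 1.2 Related Work

**Variance reduction with heavy-tailed noise:** The estimator of LZZ is a clipped version of STORM (Cutkosky and Orabona, 2019). Fradin et al. (2025) prove lower bounds and matching in-expectation upper bounds under weaker smoothness assumptions. They also obtain high-probability rates, through a long analysis, for a different method that clips the gradient differences too. Jiang (2027) gives in-expectation guarantees that adapt to unknown parameters. We do not recover these more general results.

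**High-probability techniques:** Gorbunov et al. (2020) developed the induction that LZZ adapt. Nguyen et al. (2023) replace it by an exponential supermartingale and improve the dependence on $T$ for clipped SGD and mirror descent. We share their strategy of bounding a single moment generating function. Localization by a stopping time is also standard (e.g., Li et al., 2023; Lobanov et al., 2026).

For recursive estimators, Luo et al. (2026) give a unified analysis under sub-Gaussian assumptions. It uses a vector Freedman inequality to bound the error at every time. Similarly, one could shorten the proof of LZZ by quoting the vector Bernstein inequality of Pinelis (1994). That would move the concentration argument into a citation while keeping the unrolling, the union bound and the $\log T$ factor.

**Smoothed norms as potentials:** Exponential drift arguments are classical (Hajek, 1982), and exponentials of $\sqrt{1+\|y\|^2}$ are familiar Lyapunov functions for Markov chains (e.g., Durmus and Moulines, 2017). The closest use we know in optimization is by Hu and Simchi-Levi (2026, Lemma C.3). In an in-expectation regret argument, they observe that the contraction in a momentum update lowers a smoothed norm in proportion to the size of the momentum vector. Our telescoping step is of the same kind. Our contribution is to apply it to the estimation error and to bound the exponential moment of the resulting scalar increments.

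## 2 Preliminaries

**Notations:** We write $[T]=\{1,\dots,T\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. Norms and inner products are Euclidean.

Following LZZ, we distinguish two problems.

**P1:** Minimize a differentiable $F:\mathbb R^d\to\mathbb R$, given stochastic gradients $\widehat\nabla F(x)$.

**P2:** Minimize $F(x)=\mathbb E_{\Xi\sim\mathcal D}[f(x,\Xi)]$, where $F$ and $f(\cdot,\Xi)$ are differentiable, given independent samples from $\mathcal D$. Here $\widehat\nabla F(x)$ means $\nabla f(x,\Xi)$.

The assumptions are also theirs.

1. **Finite lower bound:** $F_*=\inf_xF(x)>-\infty$.
2. **Unbiasedness:** The oracle uses fresh randomness at each iteration, and $\mathbb E[\widehat\nabla F(x)\mid x]=\nabla F(x)$.
3. **Bounded $p$th moment noise:** $\mathbb E[\|\widehat\nabla F(x)-\nabla F(x)\|^p\mid x]\le\sigma^p$ for some $p\in(1,2]$ and $\sigma\ge0$.
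4. **Smoothness:** For P1, $\nabla F$ is $L$-Lipschitz. For P2, $\|\nabla f(x,\Xi)-\nabla f(y,\Xi)\|\le L\|x-y\|$ almost surely, for all $x,y$.

Taking expectations shows that $\nabla F$ is $L$-Lipschitz in P2 as well. We use two textbook facts. The first follows by integrating $\nabla F$ along a segment, and the second by putting $x=y-\nabla F(y)/L$ in the first.

**Fact 1.** $F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\frac L2\|x-y\|^2$ for all $x,y$.

**Fact 2.** $\|\nabla F(y)\|\le\sqrt{2L(F(y)-F_*)}$ for all $y$.

## 3 Algorithms and Results

Fix $T\ge1$, $\delta\in(0,1)$ and $\beta\in[0,1)$, and write
$$\alpha=1-\beta,\qquad \nabla_t=\nabla F(x_t),\qquad\Delta_t=F(x_t)-F_*.$$
Both theorems use the following clipping level $M$ and allow any number $\ell$ in the following range:
$$M=\frac{\sigma}{\alpha^{1/p}}\vee4\sqrt{L\Delta_1},\qquad\qquad \ell\ge1\vee\frac{\log(1/\delta)}{\alpha T}.\tag{1}$$
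The value $\ell=\log(4T/\delta)$ used by LZZ is admissible whenever $\alpha T\ge1$, which holds for both of their choices of $\alpha$.

We assume $\Delta_1>0$, since otherwise the step sizes below vanish and every iterate is a minimizer. Clipping or normalizing the zero vector returns zero. An entry of a minimum with denominator $\beta=0$ is read as $+\infty$.

### 3.1 The Algorithm without Variance Reduction

> **Algorithm 1** (Cutkosky and Mehta, 2021)
>
> **Input:** $x_1,\beta,M,\eta$. Set $d_0=0$ and $x_0=x_1$. For $t=1,\dots,T$:
> $$g_t=\Big(1\wedge\frac{M}{\|\widehat\nabla F(x_t)\|}\Big)\widehat\nabla F(x_t),\qquad d_t=\beta d_{t-1}+\alpha g_t,\qquad x_{t+1}=x_t-\eta\frac{d_t}{\|d_t\|}.$$

**Theorem 3.** *Consider P1 under Assumptions 1–4. Take $M,\ell$ as in (1) and*
$$\eta=\sqrt{\frac{\alpha\Delta_1}{6TL}}\wedge\frac{\alpha}{9\beta}\sqrt{\frac{\Delta_1}{L}}\wedge\frac{\Delta_1}{120TM\alpha\ell}.$$
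*With probability at least $1-\delta$, Algorithm 1 satisfies $\eta\sum_{t=1}^T\|\nabla_t\|+\Delta_{T+1}\le2\Delta_1$. For $\alpha=T^{-\frac p{3p-2}}$, this gives*
$$\frac1T\sum_{t=1}^T\|\nabla_t\|=O\left(\frac{\sqrt{L\Delta_1}}{T^{\frac{p-1}{3p-2}}}\vee\frac{\sigma\ell}{T^{\frac{p-1}{3p-2}}}\vee\frac{\sqrt{L\Delta_1}\,\ell}{T^{\frac p{3p-2}}}\right).$$

Setting $\ell=\log(4T/\delta)$ recovers the first theorem of LZZ.

### 3.2 The Accelerated Algorithm

> **Algorithm 2** (LZZ)
>
> **Input:** $x_1,\beta,M,\eta$. Set $d_0=0$ and $x_0=x_1$. For $t=1,\dots,T$, draw $\Xi_t\sim\mathcal D$ and set
> $$g_t=\Big(1\wedge\frac{M}{\|\nabla f(x_t,\Xi_t)\|}\Big)\nabla f(x_t,\Xi_t),\qquad D_t=\nabla f(x_t,\Xi_t)-\nabla f(x_{t-1},\Xi_t),$$
> $$d_t=\beta d_{t-1}+\alpha g_t+\beta D_t,\qquad x_{t+1}=x_t-\eta\frac{d_t}{\|d_t\|}.$$

The convention $x_0=x_1$ makes $D_1=0$, which LZZ express with an indicator.

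**Theorem 4 (main theorem).** *Consider P2 under Assumptions 1–4. Take $M,\ell$ as in (1) and*
$$\eta=\sqrt{\frac{\sqrt\alpha\,\Delta_1}{60TL\ell}}\wedge\frac{\alpha}{9\beta}\sqrt{\frac{\Delta_1}{L}}\wedge\frac{\Delta_1}{120TM\alpha\ell}.$$
*With probability at least $1-\delta$, Algorithm 2 satisfies $\eta\sum_{t=1}^T\|\nabla_t\|+\Delta_{T+1}\le2\Delta_1$. For $\alpha=T^{-\frac p{2p-1}}$, this gives*
$$\frac1T\sum_{t=1}^T\|\nabla_t\|=O\left(\frac{\sqrt{L\Delta_1\ell}}{T^{\frac{3p-2}{4(2p-1)}}}\vee\frac{\sqrt{L\Delta_1}}{T^{\frac{p-1}{2p-1}}}\vee\frac{\sigma\ell}{T^{\frac{p-1}{2p-1}}}\vee\frac{\sqrt{L\Delta_1}\,\ell}{T^{\frac p{2p-1}}}\right)=O\left(\frac{(\sigma+\sqrt{L\Delta_1})\,\ell}{T^{\frac{p-1}{2p-1}}}\right).$$

The hidden constants in both theorems are absolute. With $\ell=\log(4T/\delta)$, the parameters and all four terms are those of the main theorem of LZZ. With the smallest $\ell$ allowed by (1), we instead get
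$$\frac1T\sum_{t=1}^T\|\nabla_t\|=O\left(\big(\sigma+\sqrt{L\Delta_1}\big)\Big(T^{-\frac{p-1}{2p-1}}+\log(1/\delta)\,T^{-\frac{2(p-1)}{2p-1}}\Big)\right),$$
which answers *Q2*.

## 4 Theoretical Analysis

This section states three lemmas and deduces Theorem 4. The lemmas are proved in Appendix A, and Theorem 3 in Appendix B.

Let $\mathcal F_t$ be generated by the first $t$ iterations, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Then $x_t$ is $\mathcal F_{t-1}$-measurable. The two errors of interest are
$$\epsilon_t=g_t-\nabla_t,\qquad\xi_t=d_t-\nabla_t.$$
In particular, $\|\xi_0\|=\|\nabla_1\|\le\sqrt{2L\Delta_1}$.

The plan is to follow the algorithm until the function gap first exceeds $2\Delta_1$, and to bound $\sum_t\|\xi_t\|$ up to that time. Define
$$\tau=\min\{t\in[T]:\Delta_{t+1}>2\Delta_1\text{ or }t=T\}.$$
For $t\in[T]$, the event $\{t\le\tau\}=\{\Delta_s\le2\Delta_1\text{ for all }s\le t\}$ lies in $\mathcal F_{t-1}$, so $\tau$ is a stopping time. By Fact 2 and (1),
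$$\|\nabla_t\|\le2\sqrt{L\Delta_1}\le M/2\qquad\text{on }\{t\le\tau\}.\tag{2}$$

Clipping is accurate in this range. The following estimate is standard (Gorbunov et al., 2020; Zhang et al., 2020; LZZ), although we do not need to center $\epsilon_t$.

**Lemma 5.** *For both algorithms, with $M$ as in (1), on the event $\|\nabla_t\|\le M/2$ we have*
$$\|\epsilon_t\|\le2M,\qquad\|\mathbb E_t\epsilon_t\|\le2\alpha M,\qquad\mathbb E_t\|\epsilon_t\|^2\le2\alpha M^2.$$

Next is the descent inequality for normalized steps (Cutkosky and Mehta, 2020, 2021). The errors enter it only through their sum.

**Lemma 6.** *For both algorithms, on every trajectory,*
$$\eta\sum_{t=1}^\tau\|\nabla_t\|+\Delta_{\tau+1}\le\Delta_1+\frac{T\eta^2L}2+2\eta\sum_{t=1}^\tau\|\xi_t\|.$$

The last lemma bounds such a sum directly. It replaces all the concentration arguments of the original proof.

**Lemma 7.** *Let $r>0$, $\alpha\in(0,1]$ and $\beta=1-\alpha$, and let $\tau\in[T]$ be a stopping time. Let $y_0\in\mathbb R^d$ be deterministic and $y_t=\beta y_{t-1}+w_t$, where $w_t$ is $\mathcal F_t$-measurable. Suppose that, on $\{t\le\tau\}$,*
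$$\|w_t\|\le r,\qquad\|\mathbb E_tw_t\|\le\alpha r,\qquad\mathbb E_t\|w_t\|^2\le\alpha r^2.\tag{3}$$
*Then, with probability at least $1-\delta$,*
$$\sum_{t=1}^\tau\|y_t\|\le\frac{\beta\|y_0\|}\alpha+r\Big(4T+\frac{\log(1/\delta)}\alpha\Big).$$

To see the idea, take $r=1$ and the potential $\phi(y)=\sqrt{1+\|y\|^2}-1$. Multiplying $y$ by $\beta$ removes at least $\alpha\phi(y)$ from the potential. Adding $w_t$ changes it by a bounded scalar with conditional mean and second moment at most $O(\alpha)$. The total added is therefore $O(\alpha T+\log(1/\delta))$ with high probability, and the total removed cannot exceed this plus $\phi(y_0)$.

**Proof of Theorem 4.** Since $\mathbb E_tD_t=\nabla_t-\nabla_{t-1}$, subtracting $\nabla_t$ from the update of $d_t$ gives
$$\xi_t=\beta\xi_{t-1}+w_t,\qquad w_t=\alpha\epsilon_t+\beta(D_t-\mathbb E_tD_t).$$
Assumption 4 gives $\|D_t\|\le\eta L$. Hence $D_t-\mathbb E_tD_t$ has norm at most $2\eta L$ and conditional second moment at most $\eta^2L^2$.

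Put $r=2\alpha M+\eta L/\sqrt\alpha$. On $\{t\le\tau\}$, (2) and Lemma 5 yield
$$\begin{aligned}
\|w_t\|&\le2\alpha M+2\beta\eta L\le r,\\
\|\mathbb E_tw_t\|&\le2\alpha^2M\le\alpha r,\\
(\mathbb E_t\|w_t\|^2)^{1/2}&\le\alpha\sqrt{2\alpha}\,M+\eta L\le\sqrt\alpha\,r.
\end{aligned}$$
The first line uses $2\beta\sqrt\alpha\le2\sqrt{\alpha\beta}\le1$, and the third uses the triangle inequality in $L^2$. Thus (3) holds. By Lemma 7 and (1), with probability at least $1-\delta$,
$$\sum_{t=1}^\tau\|\xi_t\|\le\frac{\beta\sqrt{2L\Delta_1}}\alpha+5rT\ell.$$
On this event, Lemma 6 and the choice of $\eta$ give, term by term,
$$\begin{aligned}
\eta\sum_{t=1}^\tau\|\nabla_t\|+\Delta_{\tau+1}
&\le\Delta_1+\frac{T\eta^2L}2+\frac{2\eta\beta\sqrt{2L\Delta_1}}\alpha+20\eta TM\alpha\ell+\frac{10T\eta^2L\ell}{\sqrt\alpha}\\
&\le\Big(1+\frac1{120}+\frac13+\frac16+\frac16\Big)\Delta_1\le2\Delta_1.
\end{aligned}$$
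In particular $\Delta_{\tau+1}\le2\Delta_1$, which forces $\tau=T$. This proves the first claim.

Dividing by $\eta T$, we obtain
$$\frac1T\sum_{t=1}^T\|\nabla_t\|\le\frac{2\Delta_1}{\eta T}=O\left(\sqrt{\frac{L\Delta_1\ell}{T\sqrt\alpha}}\vee\frac{\sqrt{L\Delta_1}}{\alpha T}\vee\sigma\alpha^{\frac{p-1}p}\ell\vee\sqrt{L\Delta_1}\,\alpha\ell\right).$$
Substituting $\alpha=T^{-\frac p{2p-1}}$ produces the four stated terms. The final simplification uses $\ell\ge1$ and $\frac{3p-2}4\ge p-1$, which holds because $p\le2$. ∎

## 5 Open Questions

Some limitations of the original theorem remain. The bound $\|w_t\|\le r$ uses almost sure smoothness. Fradin et al. (2025) relax this assumption by adding a second clipping step, and it would be useful to know what confidence Algorithm 2 itself achieves under mean-squared smoothness. Our bound also does not recover the deterministic rate $T^{-1/2}$ when $\sigma=0$, and the parameters still depend on $p$, $\sigma$, $L$ and $\Delta_1$. Finally, we do not claim that the joint dependence on $T$ and $\delta$ is optimal.

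## References

- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021.
- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- A. Durmus and É. Moulines. Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. *Annals of Applied Probability*, 2017.
- A. Fradin, A. Sadiev, L. Condat and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.
- E. Gorbunov, M. Danilova and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*, 2020.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
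- H. Hu and D. Simchi-Levi. Optimizing the preconditioner: A black-box online-to-nonconvex conversion with static regret minimization oracles. arXiv:2607.17607, 2026.
- W. Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054, 2027.
- H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.
- Z. Liu, J. Zhang and Z. Zhou. Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. *COLT*, 2023. arXiv:2302.06763.
- A. Lobanov, D. Dvinskikh and A. Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415, 2026.
- Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur and A. Hashemi. Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388, 2026.
- T. D. Nguyen, A. Ene and H. L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tails. arXiv:2304.01119, 2023.
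- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## Appendix A. Missing Proofs in Section 4

### A.1 Proof of Lemma 5

Let $G$ be the unclipped stochastic gradient at $x_t$, and let $u=\|G-\nabla_t\|$. The vector $g_t$ is the projection of $G$ onto the ball of radius $M$ about the origin, and this ball contains $\nabla_t$. Projection is nonexpansive, so $\|\epsilon_t\|\le u\wedge2M$. Consequently,
$$\|\epsilon_t\|^2\le(2M)^{2-p}u^p\le2M^{2-p}u^p.$$
Since $\|\nabla_t\|\le M/2$, we also have
$$\|g_t-G\|=(\|G\|-M)_+\le(u-M/2)_+\le u\,(2u/M)^{p-1}\le2M^{1-p}u^p.$$
Take conditional expectations in both displays, and use $\mathbb E_t\epsilon_t=\mathbb E_t[g_t-G]$ and $\mathbb E_tu^p\le\sigma^p\le\alpha M^p$. ∎

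### A.2 Proof of Lemma 6

Let $v_t=d_t/\|d_t\|$. Then $\|v_t\|\le1$ and
$$\langle\nabla_t,v_t\rangle=\|d_t\|-\langle\xi_t,v_t\rangle\ge\|\nabla_t\|-2\|\xi_t\|.$$
Fact 1 now gives $\Delta_{t+1}\le\Delta_t-\eta\|\nabla_t\|+2\eta\|\xi_t\|+\eta^2L/2$. Sum over $t\le\tau$ and use $\tau\le T$. ∎

### A.3 Proof of Lemma 7

By scaling, assume $r=1$. The function $\phi(y)=\sqrt{1+\|y\|^2}-1=\|(1,y)\|-1$ is nonnegative, convex and $1$-Lipschitz, with $\phi(0)=0$. It satisfies $\phi(\beta y)\le\beta\phi(y)$ and $\|y\|-1\le\phi(y)\le\|y\|$. Define
$$X_t=\mathbf 1_{\{t\le\tau\}}\big(\phi(y_t)-\phi(\beta y_{t-1})\big).$$
On every trajectory, telescoping gives
$$\sum_{t=1}^TX_t\ge\alpha\sum_{t=1}^\tau\phi(y_t)+\beta\phi(y_\tau)-\beta\phi(y_0)\ge\alpha\sum_{t=1}^\tau\|y_t\|-\alpha T-\beta\|y_0\|.\tag{4}$$

We now bound the same sum from above. By concavity of the square root,
$$\phi(y+w)-\phi(y)\le\frac{\langle y,w\rangle+\|w\|^2/2}{\sqrt{1+\|y\|^2}}.$$
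Apply this with $y=\beta y_{t-1}$ and $w=w_t$. Both $y_{t-1}$ and $\{t\le\tau\}$ are $\mathcal F_{t-1}$-measurable, so (3) gives $\mathbb E_tX_t\le\alpha+\alpha/2$.

The Lipschitz property gives $|X_t|\le\mathbf 1_{\{t\le\tau\}}\|w_t\|$, so $|X_t|\le1$ and $\mathbb E_tX_t^2\le\alpha$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{X_t}\le1+\tfrac52\alpha\le e^{3\alpha}.$$
By the tower property, $\mathbb E\exp\big(\sum_{t=1}^TX_t\big)\le e^{3\alpha T}$. Markov's inequality then shows that, with probability at least $1-\delta$,
$$\sum_{t=1}^TX_t\le3\alpha T+\log(1/\delta).$$
Combine this with (4) and divide by $\alpha$. ∎

## Appendix B. Proof of Theorem 3

For Algorithm 1, the error satisfies
$$\xi_t=\beta\xi_{t-1}+\alpha\epsilon_t+\beta(\nabla_{t-1}-\nabla_t).$$
Let $y_0=\xi_0$ and $y_t=\beta y_{t-1}+\alpha\epsilon_t$. Smoothness gives $\|\xi_t-y_t\|\le\beta\|\xi_{t-1}-y_{t-1}\|+\eta L$, and hence $\|\xi_t-y_t\|\le\eta L/\alpha$ for all $t$.

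By (2) and Lemma 5, $w_t=\alpha\epsilon_t$ satisfies (3) with $r=2\alpha M$. Lemma 7 and (1) therefore give, with probability at least $1-\delta$,
$$\sum_{t=1}^\tau\|\xi_t\|\le\frac{T\eta L}\alpha+\frac{\beta\sqrt{2L\Delta_1}}\alpha+10TM\alpha\ell.$$
On this event, Lemma 6 and the choice of $\eta$ yield
$$\begin{aligned}
\eta\sum_{t=1}^\tau\|\nabla_t\|+\Delta_{\tau+1}
&\le\Delta_1+\frac{T\eta^2L}2+\frac{2T\eta^2L}\alpha+\frac{2\eta\beta\sqrt{2L\Delta_1}}\alpha+20\eta TM\alpha\ell\\
&\le\Big(1+\frac1{12}+\frac13+\frac13+\frac16\Big)\Delta_1\le2\Delta_1.
\end{aligned}$$
As before, this forces $\tau=T$, and so
$$\frac1T\sum_{t=1}^T\|\nabla_t\|\le\frac{2\Delta_1}{\eta T}=O\left(\sqrt{\frac{L\Delta_1}{\alpha T}}\vee\frac{\sqrt{L\Delta_1}}{\alpha T}\vee\sigma\alpha^{\frac{p-1}p}\ell\vee\sqrt{L\Delta_1}\,\alpha\ell\right).$$
For $\alpha=T^{-\frac p{3p-2}}$, we have $\alpha T=T^{\frac{2(p-1)}{3p-2}}\ge1$. The first term then dominates the second, and the three remaining terms are those in the statement. ∎
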